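\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\define}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\glmi}{\gamma_{\rm LMI}}
\newcommand{\ginc}{\gamma_{\rm inc}}
\newcommand{\gord}{\gamma_{\rm ord}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Sharp Performance Limits for Smooth Low-Gain Stabilizers in Linear-Convex Optimal Steady-State Control}
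\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-gain stabilizer for optimal steady-state control can be computed from an LMI, due to Simpson-Porco, which bounds the gain of the reduced dynamics from the disturbance to the optimality error. We determine how far this bound can be improved. The input and output costs are uncertain within known curvature bounds, and their sum is strongly convex on the feasible subspace. The competing controllers are time-invariant, continuously differentiable and of any finite order, have no feedthrough, and access the costs through their gradients. No such controller has a worst-case incremental $L_2$ gain below $1/\sqrt2$ times the LMI value, and this constant is sharp. If one of the two costs has known curvature, the LMI value is exactly optimal. With three uncertain cost terms and one multiplier for each, no constant factor holds. For the ordinary $L_2$ gain about a nominal optimizer we find the optimal value in closed form, and the LMI value can exceed it by an arbitrary factor.
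\end{abstract}

\section{Introduction}

The most economical operating point of a plant usually depends on disturbances that are not measured. Optimal steady-state (OSS) control \cite{LSM}, also called feedback-based optimization \cite{CDB,HBHD}, finds this point by integrating a measured residual of the optimality conditions. When the plant is stable the integrators can be made slow, as in Davison's tuning regulator \cite{Davison}, and the design then needs only the DC gains of the plant.

Simpson-Porco \cite{SP22} gave several low-gain stabilizers of this type for non-quadratic convex costs. The one that performs best in the simulations of \cite{SP22} comes from a linear matrix inequality (LMI), of the kind developed in \cite{SP21}, which minimizes a robust bound on the $L_2$ gain from the disturbance to the residual. This procedure could lose performance in three places: the stabilizer is a static linear gain, the storage function is quadratic, and the $S$-procedure retains only a sector bound on each of the two gradients. To our knowledge, the total loss has not been bounded before.

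General converse results do not settle the matter. Constant multipliers are necessary for robustness against time-varying \emph{dynamic} perturbations \cite{MT,Shamma}, but the circle criterion is not necessary for memoryless ones, even when they vary in time \cite{Margaliot}. For fixed gradients, the Zames--Falb stability test is exact after the signal dimension is enlarged \cite{KS}; however, dynamic multipliers do not in general give incremental bounds \cite{KuSa,HDC}. The matrix cube theorem \cite{BN} compares a relaxed LMI with quadratic stability, not with achievable performance. Closest to this paper are \cite[Sec.~IV-A]{SP21}, where Davison's gain is noted to minimize the slow sensitivity peak of a known linear plant, and \cite{Zhao}, where quadratic certificates are shown to give the exact region of regulating PI gains for a class of uncertain nonlinear plants.

\smallskip

\emph{Contributions:} We compare the LMI value $\glmi$ of \cite{SP22} with the best worst-case gain of the reduced dynamics. The comparison is over all smooth, time-invariant, cost-independent controllers without feedthrough, and assumes finite curvature bounds, independent constraints, and strong convexity on the feasible subspace (Section~\ref{Sec:Problem}). Our main result, Theorem~\ref{Thm:Main}, is that the optimal incremental gain $\ginc$ satisfies
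\[
\glmi/\sqrt2\;\le\;\ginc\;\le\;\glmi ,
\]
with equality on the right when only one cost has uncertain curvature. The lower bound holds for each problem in its own dimensions, and uses only time-invariant convex costs. The factor $\sqrt2$ cannot be reduced (Theorem~\ref{Thm:Sharp}), and no finite factor holds for the corresponding LMI with three uncertain terms (Theorem~\ref{Thm:Three}). Thus the worst-case loss for one, two and three terms is $1$, $\sqrt2$ and $\infty$. We also solve the non-incremental problem in closed form (Theorem~\ref{Thm:Ord}). Its optimum is approached by two-loop gains from \cite{SP22} with the order of the two time scales reversed.

\section{Problem Formulation}\label{Sec:Problem}

Consider an exponentially stable LTI plant with input $u\in\real^m$, output $z\in\real^r$, disturbance $w\in\real^{n_w}$ and DC gains $G_u,G_w$. The desired steady state solves
\begin{equation}\label{Eq:OSS}
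\begin{aligned}
\text{minimize}\quad & f_0(u)+g_0(z)\\
\text{subject to}\quad & z=G_uu+G_ww,\\
&0=H_zz+H_uu+H_ww ,
\end{aligned}
\end{equation}
where the last line contains $n_{\rm c}$ constraints. Set $N\define H_zG_u+H_u$ and $\tilde N\define H_zG_w+H_w$. Let the columns of $T_u$ be a basis of $\mathrm{null}(N)$, and let $T_z\define G_uT_u$. The optimality error of \cite{SP22} is $e=\col(e_1,e_2)$, where
\begin{equation}\label{Eq:Error}
e_1=T_u^\T\nabla f_0(u)+T_z^\T\nabla g_0(z),\quad e_2=Nu+\tilde Nw,
\end{equation}
and the performance output is $\zeta\define\col(e_1,\rho e_2)$ for a given $\rho>0$. As in \cite{SP22} we work with the \emph{reduced dynamics}, in which $z=G_uu+G_ww$ at all times.

Write $q_1\define u$ and $q_2\define z$. The costs have the form
\[
f_0(u)=\tfrac12u^\T Q_1u+\varphi_1(u),\quad g_0(z)=\tfrac12z^\T Q_2z+\varphi_2(z),
\]
with known $Q_i\succeq0$ and unknown $\varphi_i\in\cF(\mu_i,L_i)$. Here $\cF(\mu,L)$ is the set of globally defined $\mu$-strongly convex functions with $L$-Lipschitz gradient.

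\begin{assumption}[\bf Problem Data]\label{Ass:Data}
The matrix $N$ has full row rank, $0\le\mu_i\le L_i<\infty$ for $i=1,2$, and
\begin{equation}\label{Eq:Convex}
T_u^\T(Q_1+\mu_1I)T_u+T_z^\T(Q_2+\mu_2I)T_z\succ0 .
\end{equation}
\end{assumption}

This assumption stands throughout. It gives $e\in\real^m$, and \eqref{Eq:Convex} says that every cost in the class meets the convexity condition of \cite[Thm.~4.3]{SP22}. Let $\bD$ be the set of pairs $\Delta=(\Delta_1,\Delta_2)$ of symmetric matrices with $\mu_iI\preceq\Delta_i\preceq L_iI$.

A \emph{controller} $\cC$ is a system of any finite order,
\begin{equation}\label{Eq:Ctrl}
\begin{gathered}
\tau\dot x_{\rm c}=f_{\rm c}(x_{\rm c},y),\qquad u=k_{\rm c}(x_{\rm c}),\\
y=\col(z,w,\nabla f_0(u),\nabla g_0(z)),
\end{gathered}
\end{equation}
where $f_{\rm c},k_{\rm c}$ are continuously differentiable, vanish at the origin, and do not depend on $\varphi_1,\varphi_2$. We allow the controller to measure $w$, which only strengthens the lower bounds. Rescaling time does not change $L_2$ gains, so we take $\tau=1$. The controller is \emph{admissible} if for each $\Delta\in\bD$, with the costs $\varphi_i(q)=\frac12q^\T\Delta_iq+b_i^\T q$ and constant $w$,
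\begin{enumerate}
\item the origin is locally exponentially stable when $(b_1,b_2,w)=0$;
\item for small $(b_1,b_2,w)$, the equilibrium near the origin has $e=0$.
\end{enumerate}
The primal-dual, two-loop and LMI-based designs of \cite{SP22} have the form \eqref{Eq:Ctrl}. The inversion-based design, which uses $(\nabla f_0)^{-1}$ and feedthrough, does not.

We write $|\cdot|$ for the Euclidean and spectral norms, and $\|\cdot\|$ for the $L_2$ norm on an interval $[0,t_{\rm f}]$. The \emph{incremental gain} $\Gamma_{\rm inc}(\cC)$ is the infimum of all $\gamma$ such that
\begin{equation}\label{Eq:Gain}
\|\zeta-\zeta'\|\le\gamma\|w-w'\|
\end{equation}
for all costs in the class, all $t_{\rm f}>0$, and all piecewise continuous $w,w'$ whose solutions from $x_{\rm c}(0)=0$ exist on $[0,t_{\rm f}]$. The \emph{ordinary gain} $\Gamma_{\rm ord}(\cC)$ is defined in the same way with $w'=0$ and $\nabla\varphi_i(0)=0$, so that the origin is the nominal optimizer and $\zeta'=0$.

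\begin{problem}[\bf Optimal Robust Performance]
Determine $\ginc\define\inf_\cC\Gamma_{\rm inc}(\cC)$ and $\gord\define\inf_\cC\Gamma_{\rm ord}(\cC)$, where the infima are over admissible controllers.
\end{problem}

\subsection{Review of Integral Stabilizers}

Set $c_i\define(L_i+\mu_i)/2$ and $\delta_i\define(L_i-\mu_i)/2$. Replace $\nabla\varphi_i(q_i)$ by a free variable $p_i$, and let $s\define\col(u,p_1,p_2,w)$. Then $q_i$, $e$, $\zeta$, $y$ and $v_i\define p_i-c_iq_i$ are linear functions of $s$. Define the quadratic forms
\begin{align*}
\sigma_0(s)&\define|\zeta|^2-\gamma^2|w|^2,\\
\sigma_i(s)&\define(p_i-\mu_iq_i)^\T(L_iq_i-p_i)=\delta_i^2|q_i|^2-|v_i|^2
\end{align*}
for $i=1,2$. Increments of $(\nabla\varphi_i(q_i),q_i)$ satisfy $\sigma_i\ge0$ \cite{LRP}. Moreover,
\begin{equation}\label{Eq:Sector}
\sigma_1,\sigma_2\ge0\;\iff\;\exists\,\Delta\in\bD:\ p_i=\Delta_iq_i,\ i=1,2.
\end{equation}
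For the forward implication take $\Delta_i=c_iI$ if $v_i=0$. Otherwise take $\Delta_i=c_iI+(|v_i|/|q_i|)R$, where $R$ is the identity or the Householder reflection that sends $q_i/|q_i|$ to $v_i/|v_i|$. This choice is a measurable function of $s$.

The design of \cite[Prop.~4.4]{SP22} uses the controller
\begin{equation}\label{Eq:Integral}
\dot\eta=-e,\qquad u=K\eta .
\end{equation}
Let $\cQ\define\sigma_0+\lambda_1\sigma_1+\lambda_2\sigma_2$. After rescaling its variables, the matrix inequality \cite[Eq.~(26)]{SP22} asks for $K$, $P\succ0$ and $\lambda_1,\lambda_2>0$ such that
\begin{equation}\label{Eq:LMI}
\cQ(s)-2\eta^\T Pe(s)<0,\quad s=\col(K\eta,p_1,p_2,w),
\end{equation}
for all $(\eta,p_1,p_2,w)\ne0$. It is converted in \cite{SP22} to a semidefinite program. Let $\glmi$ be the infimum of the feasible $\gamma>0$. Applying \eqref{Eq:LMI} to the difference of two trajectories gives exponential stability and, after integration, \eqref{Eq:Gain}. Hence
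\begin{equation}\label{Eq:Upper}
\gord\le\ginc\le\glmi .
\end{equation}

We will also use \eqref{Eq:Integral} with the \emph{cascade gains}
\begin{equation}\label{Eq:Cascade}
K=\begin{bmatrix}T_uP_1&\eps N^\dagger\end{bmatrix},\qquad P_1\succ0,\quad\eps>0 .
\end{equation}
These meet the algebraic conditions of the two-loop design \cite[Thm.~4.3]{SP22}. There the constraint loop is the fast one, whereas small $\eps$ makes it the slow one. Since $NT_u=0$, the variable $\beta\define Nu=\eps\eta_2$ obeys $\dot\beta=-\eps e_2=-\eps(\beta+\tilde Nw)$. From zero initial state, this first-order filter gives
\begin{equation}\label{Eq:Filter}
\|\beta\|\le\|\tilde Nw\|,\quad\|e_2\|\le\|\tilde Nw\|,\quad\|\dot\beta\|\le\eps\|\tilde Nw\| .
\end{equation}
The state $\eta_1$ follows a preconditioned gradient flow of a strongly convex function, with Lipschitz dependence on $\beta$. The loop is therefore globally exponentially stable for every cost and every constant $w$, and the controller is admissible.

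\section{Development of Lower Bounds}\label{Sec:Lower}

This section first reduces \eqref{Eq:LMI} to two static tests, and then gives a static lower bound on the gain of every admissible controller. Both results hold when $\zeta$ is an arbitrary linear function of $s$.

\subsection{Static Tests for the LMI}

Define the subspaces
\[
\cS_0\define\{s\mid e(s)=0\},\qquad\cS_\infty\define\{s\mid u=0\}.
\]
The first describes zero frequency, where integral action removes the error. The second describes infinite frequency, where the controller cannot respond.

\begin{lemma}[\bf Two Static Tests]\label{Lem:Tests}
The inequality \eqref{Eq:LMI} is feasible if and only if there exist $\lambda_1,\lambda_2>0$ such that $\cQ$ is negative definite on $\cS_0$ and on $\cS_\infty$. Moreover, $\glmi<\infty$.
\end{lemma}

\begin{IEEEproof}
Suppose \eqref{Eq:LMI} holds. It is strict, so we may perturb $K$ to be invertible. Every $s$ then occurs in \eqref{Eq:LMI}, and $\eta^\T Pe$ vanishes on both subspaces.

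For the converse we use the projection lemma \cite{GA}: if a quadratic form $\cQ$ is negative definite on $\mathrm{null}(U)$ and on $\mathrm{null}(V)$, then $\cQ(s)-2(Us)^\T X(Vs)$ is negative definite for some matrix $X$. Thus $\cQ-2u^\T Xe$ is negative definite for some $X\in\real^{m\times m}$, which we may perturb to be invertible. Take $K=X^{-\T}$ and $P=I$.

For finiteness, choose $\hat\delta_i>\delta_i$ so close to $\delta_i$ that \eqref{Eq:Convex} holds with $\hat\mu_i\define c_i-\hat\delta_i$ in place of $\mu_i$. Expanding $|v_i+\hat\delta_iq_i|^2\ge0$ gives $\sigma_i\le2\hat\delta_iq_i^\T(p_i-\hat\mu_iq_i)$. If $s\in\cS_0$ and $w=0$, then $u=T_u\xi$ and $z=T_z\xi$ for some $\xi$, and $0=\xi^\T e_1=\sum_iq_i^\T(Q_iq_i+p_i)$. Hence
\[
\hat\sigma\define\sum_{i=1}^2\frac{\sigma_i}{2\hat\delta_i}\le-\sum_{i=1}^2q_i^\T(Q_i+\hat\mu_iI)q_i ,
\]
which is negative if $u\ne0$. If $u=0$ and $w=0$, then $\sigma_i=-|p_i|^2$. So $\hat\sigma$ is negative definite on $\cS_0\cap\{w=0\}$ and on $\cS_\infty\cap\{w=0\}$, and so is $|\zeta|^2+\lambda\hat\sigma$ for large $\lambda$. By a Schur complement, subtracting $\gamma^2|w|^2$ with $\gamma$ large makes this form negative definite on $\cS_0$ and on $\cS_\infty$.
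\end{IEEEproof}

\subsection{A Lower Bound from Dithers}

When $p_i=\Delta_iq_i$, the error is $e=M(\Delta)u+F(\Delta)w$, where
\begin{align*}
M(\Delta)&\define\begin{bmatrix}T_u^\T(Q_1+\Delta_1)+T_z^\T(Q_2+\Delta_2)G_u\\N\end{bmatrix},\\
F(\Delta)&\define\begin{bmatrix}T_z^\T(Q_2+\Delta_2)G_w\\\tilde N\end{bmatrix}.
\end{align*}
For $\Delta\in\bD$ the square matrix $M(\Delta)$ is invertible, because $M(\Delta)u=0$ forces $u=T_u\xi$, and then $\xi=0$ by \eqref{Eq:Convex}.

A \emph{dither} is a random pair $(\Delta,w)\in\bD\times\real^{n_w}$ that takes finitely many values. We associate with it the constant input
\begin{equation}\label{Eq:ubar}
\bar u\define-M(\E\Delta)^{-1}\E[F(\Delta)w],
\end{equation}
and the random vector $s$ with $u=\bar u$ and $p_i=\Delta_iq_i$. The input $\bar u$ is the only one for which $\E e=0$. If the curvature and the disturbance cycle rapidly through the values of a dither, a controller removes the mean of $e$ but leaves its ripple. Our costs do not vary in time, so we will produce the cycling by moving a nominal trajectory among regions of different curvature. The proof builds on two classical ideas: averaging of dithered systems \cite{ZS}, and testing an incremental gain on linearizations along trajectories \cite{FMN}.

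\begin{proposition}[\bf Dither Bound]\label{Prop:Dither}
Let $\gamma>0$. If some dither satisfies $\E|\zeta|^2>\gamma^2\E|w|^2$, then $\Gamma_{\rm inc}(\cC)>\gamma$ for every admissible controller $\cC$.
\end{proposition}

\begin{IEEEproof}
Let the dither take the values $(\Delta^j,w^j)$, $j=1,\dots,J$. The hypothesis is strict and \eqref{Eq:ubar} is continuous. After moving each $\Delta_i^j$ slightly towards $c_iI$, we may therefore assume that every $\Delta^j$ is \emph{interior}, meaning $|\Delta_i^j-c_iI|<\delta_i$ whenever $\delta_i>0$.

\emph{Step 1: Reduction to a linear controller.} Let $\cC_{\rm lin}$ be the linearization $\dot x=A_{\rm c}x+B_{\rm c}y$, $u=C_{\rm c}x$ of \eqref{Eq:Ctrl}. If $\varphi_i\in\cF(\mu_i,L_i)$ and $\alpha>0$, then $\alpha^2\varphi_i(\cdot/\alpha)$ is in the same class. With these scaled costs and the disturbance $\alpha w$, the state $x=x_{\rm c}/\alpha$ obeys
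\[
\dot x=\alpha^{-1}f_{\rm c}(\alpha x,\alpha y),\qquad u=\alpha^{-1}k_{\rm c}(\alpha x),
\]
where $y$ is computed from $(u,w)$ with the unscaled costs. As $\alpha\to0$, this vector field converges uniformly on compact sets to that of the loop with $\cC_{\rm lin}$, which is globally Lipschitz. For small $\alpha$ the solutions thus exist on any given $[0,t_{\rm f}]$, and they and the rescaled outputs converge uniformly. Hence $\Gamma_{\rm inc}(\cC_{\rm lin})\le\Gamma_{\rm inc}(\cC)$.

Writing $p_i=\Delta_iq_i+b_i$, the loop with $\cC_{\rm lin}$ has the form
\begin{equation}\label{Eq:Lin}
\dot x=\cA(\Delta)x+\cB(\Delta)w+\cB_1b_1+\cB_2b_2 ,
\end{equation}
where $\cA$ is affine in $\Delta$ and $\cB(\Delta)=\cB(0)+\cB_2\Delta_2G_w$. By admissibility~(i), $\cA(\Delta)$ is Hurwitz for $\Delta\in\bD$. The implicit function theorem then shows that the equilibrium in~(ii) is differentiable in $(b_1,b_2,w)$. Differentiating $e=0$ at the origin, we find that the equilibrium of \eqref{Eq:Lin} has $e=0$ for \emph{all} constant $(b_1,b_2,w)$.

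\emph{Step 2: Choice of a reference point.} We select an interior $\Delta^0$, a vector $x^0$ in the controllable subspace of $(\cA(\Delta^0),\cB(\Delta^0))$, and a vector $w^0$. With
\[
q_1^0\define C_{\rm c}x^0,\qquad q_2^0\define G_uC_{\rm c}x^0+G_ww^0,
\]
we require that $q_i^0\ne0$ unless $q_i=0$ at every value of the dither. Note that any equilibrium $-\cA(\Delta^0)^{-1}\cB(\Delta^0)w$ lies in the controllable subspace.

If $G_w=0$, take $\Delta^0=\E\Delta$ and $w^0=\E w$, and let $x^0$ be the corresponding equilibrium. Here $F$ is constant, so $C_{\rm c}x^0=\bar u$, and $q_i^0$ equals the vector $q_i$ of the dither. If $G_w\ne0$ and $\bar u\ne0$, then $F(\Delta^j)w^j\ne0$ for some $j$. Take $\Delta^0=\Delta^j$ and let $x^0$ be the equilibrium for $w^j$, so that $q_1^0=-M(\Delta^j)^{-1}F(\Delta^j)w^j\ne0$. If $G_w\ne0$ and $\bar u=0$, take $\Delta^0=\E\Delta$ and $x^0=0$. In the last two cases choose any $w^0$ that makes $q_2^0\ne0$.

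If $q_i^0=0$, replace every $\Delta_i^j$ by $\Delta_i^0$. The random vector $s$ is unchanged, since $q_i=0$ at every value of the dither.

\emph{Step 3: Averaging.} Let $j(t)$ be piecewise constant with period $1/n$, and spend on each index a fraction of the period equal to its probability. Consider
\begin{equation}\label{Eq:LTV}
\dot\chi=\cA(\Delta^{j(t)})\chi+\cB(\Delta^{j(t)})w^{j(t)},\qquad\chi(0)=0,
\end{equation}
and let $\zeta_\chi$ be the output obtained from $u=C_{\rm c}\chi$, $w=w^{j(t)}$ and $p_i=\Delta_i^{j(t)}q_i$. The averaged system is
\[
\dot{\bar\chi}=\cA(\E\Delta)\bar\chi+\E[\cB(\Delta)w],\qquad\bar\chi(0)=0 .
\]
On a bounded interval $\bar\chi$ satisfies the integral form of \eqref{Eq:LTV} up to $O(1/n)$, so $\chi\to\bar\chi$ uniformly by Gronwall's inequality. The averaged system is \eqref{Eq:Lin} with curvature $\E\Delta$, disturbance $\E w$, $b_1=0$ and
\[
b_2=\E[\Delta_2G_ww]-(\E\Delta_2)G_w\E w .
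\]
Its error is $M(\E\Delta)u+\E[F(\Delta)w]$. By Step~1 this error tends to zero, so $C_{\rm c}\bar\chi(t)\to\bar u$. Therefore
\[
\lim_{t_{\rm f}\to\infty}\lim_{n\to\infty}\frac{\|\zeta_\chi\|^2-\gamma^2\|w^{j(\cdot)}\|^2}{t_{\rm f}}=\E\sigma_0(s)>0 .
\]
Fix $t_{\rm f}$ and $n$ such that
\begin{equation}\label{Eq:Violation}
\|\zeta_\chi\|>\gamma\|w^{j(\cdot)}\| .
\end{equation}

\emph{Step 4: Construction of the costs.} If $q_i^0=0$ or $\delta_i=0$, then $\Delta_i^j=\Delta_i^0$ for all $j$, and we take $\varphi_i(q)=\frac12q^\T\Delta_i^0q$. Otherwise, let $\vartheta:\real\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\nu\in(0,1)$ define
\begin{align*}
\psi_{ij}(q)&\define\tfrac12\,\vartheta\Big(\nu\log\frac{3|q|}{|q_i^0|}\Big)\,q^\T(\Delta_i^j-\Delta_i^0)q,\\
\varphi_i(q)&\define\tfrac12q^\T\Delta_i^0q+\sum\nolimits_{j=1}^J\psi_{ij}(q-jq_i^0).
\end{align*}
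Each $\psi_{ij}$ is quadratic near the origin and smooth, and the summands have disjoint compact supports. The first and second derivatives of the cutoff factor are $O(\nu/|q|)$ and $O(\nu/|q|^2)$. Hence $\nabla^2\varphi_i$ is everywhere within $O(\nu)$ of a convex combination of $\Delta_i^0$ and some $\Delta_i^j$. These matrices are interior, so $\varphi_i\in\cF(\mu_i,L_i)$ for a small $\nu$, which we now fix.

In all cases $\nabla^2\varphi_i=\Delta_i^j$ near $jq_i^0$. The remainder $R_i(q)\define\nabla\varphi_i(q)-\Delta_i^0q$ is bounded and Lipschitz, and vanishes at each $jq_i^0$. The loop with these costs is \eqref{Eq:Lin} with $\Delta=\Delta^0$ and $b_i=R_i(q_i)$.

\emph{Step 5: Construction of the nominal trajectory.} For $k\ge2$, divide $[0,t_{\rm f}]$ into finitely many intervals of length at most $1/k$, on each of which $j(t)$ has a constant value $j$. We define an input $w_k$ using the linear system
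\[
\dot{\hat x}=\cA(\Delta^0)\hat x+\cB(\Delta^0)w_k,\qquad\hat x(0)=0 .
\]
During the first fraction $1/k$ of each interval, steer $\hat x$ to $jx^0$. This is possible because a smooth input joins any two points of the controllable subspace in any positive time. For the rest of the interval, set $w_k=jw^0$.

The steering periods have total length $t_{\rm f}/k$. Outside them $\hat x=jx^0+O(1/k)$, so the signals $\hat q_i$ formed from $(\hat x,w_k)$ equal $jq_i^0+O(1/k)$. Since $R_i$ is bounded and Lipschitz, $\int_0^{t_{\rm f}}|R_i(\hat q_i)|\,dt=O(1/k)$.

Now apply $w_k$ to the loop with the costs of Step~4. Both systems have the same input, so $q_i-\hat q_i$ is a linear function of $x-\hat x$, and
\[
|R_i(q_i)|\le|R_i(\hat q_i)|+\mathrm{const}\cdot|x-\hat x| .
\]
Gronwall's inequality gives $x-\hat x=O(1/k)$ uniformly. For large $k$, therefore, $\nabla^2\varphi_i(q_i(t))=\Delta_i^{j(t)}$ outside the steering periods. During those periods the pair of Hessians remains in the bounded set $\bD$.

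Finally, compare the disturbances $w_k+\theta w^{j(\cdot)}$ and $w_k$. As $\theta\to0$, the difference of the outputs divided by $\theta$ converges uniformly to the output of the variational equation. That equation is \eqref{Eq:LTV} with $\nabla^2\varphi_i(q_i(t))$ in place of $\Delta_i^{j(t)}$. Its coefficients are uniformly bounded, and agree with those of \eqref{Eq:LTV} outside a set of measure $t_{\rm f}/k$. Its output therefore converges to $\zeta_\chi$ in $L_2$ as $k\to\infty$, and \eqref{Eq:Violation} gives $\Gamma_{\rm inc}(\cC_{\rm lin})>\gamma$.
\end{IEEEproof}

By Step~1, the two disturbances that violate \eqref{Eq:Gain} can be given arbitrarily small amplitude. They are also fast only relative to the controller: in the time of the plant they are the signals $w(t/\tau)$ and $w'(t/\tau)$.

\section{Performance Limits for Low-Gain OSS Control}

\subsection{Incremental Gain}

We now turn a certificate of infeasibility for the LMI into a dither. The element of $\cS_0$ in the certificate becomes the mean, and the element of $\cS_\infty$ becomes the fluctuation.

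\begin{theorem}[\bf Near-Optimality of the LMI]\label{Thm:Main}
Under Assumption~\ref{Ass:Data}, the optimal incremental gain over admissible controllers \eqref{Eq:Ctrl} satisfies the following:
\begin{enumerate}
\item $\glmi/\sqrt2\le\ginc\le\glmi$;
\item if $\mu_1=L_1$ or $\mu_2=L_2$, then $\ginc=\glmi$. This equality remains true when $\zeta$ is replaced, in both quantities, by any linear function of $s$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The upper bounds follow from \eqref{Eq:Upper}, whose proof applies to any linear $\zeta$. For the lower bounds we may assume $\glmi>0$. Let $0<\gamma<\gamma'<\glmi$, and let $\sigma_0'$ denote $\sigma_0$ at the level $\gamma'$.

\emph{Step 1: Separation.} Consider the vectors $(\sigma_0',\sigma_1,\sigma_2)(s)$, where $s$ ranges over the unit vectors in $\cS_0\cup\cS_\infty$. Their convex hull is compact. Suppose it misses the nonnegative orthant. Strict separation gives nonnegative weights whose inner product with each of these vectors is negative, and by compactness the weights may be made positive. By Lemma~\ref{Lem:Tests} this contradicts $\gamma'<\glmi$.

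Hence there are finitely many nonzero vectors in $\cS_0\cup\cS_\infty$, at least one, over which the sums of $\sigma_0'$, $\sigma_1$ and $\sigma_2$ are all nonnegative. Not all of them have $w=0$, since otherwise the tests of Lemma~\ref{Lem:Tests} would fail at every level. The sum of $\sigma_0$ is therefore positive.

\emph{Step 2: Rank reduction.} We follow the argument of Pataki \cite{Pataki}. Summing $ss^\T$ over these vectors gives matrices $X_0,X_\infty\succeq0$ with ranges in $\cS_0,\cS_\infty$. The sums of $\sigma_0,\sigma_1,\sigma_2$ are three linear functionals of $(X_0,X_\infty)$. Among all such pairs with the same three values, choose one whose ranks $r_0,r_\infty$ have the least sum.

Let $\mathcal Y$ be the space of pairs of symmetric matrices whose ranges lie in those of $X_0$ and $X_\infty$, respectively. No nonzero element of $\mathcal Y$ is annihilated by all three functionals. Otherwise we could move along it, or along its negative, until a rank drops. Thus
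\[
\dim\mathcal Y=\tfrac12r_0(r_0+1)+\tfrac12r_\infty(r_\infty+1)\le3,
\]
and $\dim\mathcal Y\le2$ if one of the functionals vanishes on $\mathcal Y$.

In case (ii), $\sigma_i=-|v_i|^2$ for some $i$. Its sum is nonnegative, so $v_i=0$ on both ranges, and that functional vanishes on $\mathcal Y$. Hence $r_0,r_\infty\le1$.

In case (i), $\sigma_0\le0$ on $\cS_0$, so $r_\infty\ge1$ and therefore $r_0\le1$. Suppose $r_\infty=2$, so that $r_0=0$. On $\cS_\infty$ we have $\sigma_1=-|p_1|^2$. Then $p_1=0$ on the range of $X_\infty$, and the functional of $\sigma_1$ vanishes on $\mathcal Y$. This contradicts $\dim\mathcal Y=3$.

In both cases we obtain $s_0\in\cS_0$ and $s_\infty\in\cS_\infty$ with
\begin{equation}\label{Eq:Pair}
\sigma_0(s_0)+\sigma_0(s_\infty)>0,\quad\sigma_i(s_0)+\sigma_i(s_\infty)\ge0
\end{equation}
for $i=1,2$. Write $s_\infty=\col(0,p_1',p_2',w')$.

\emph{Step 3: Pointwise sector bounds.} For $i=1,2$ write
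\[
\sigma_i(s_0+\theta s_\infty)=\sigma_i(s_0)+\ell_i\theta+\kappa_i\theta^2,\quad\kappa_i=\sigma_i(s_\infty).
\]
We may assume that $\kappa_i=0$ implies $\ell_i=0$. Indeed, suppose $\kappa_i=0$. If $v_i(s_\infty)=0$, then $\delta_iq_i(s_\infty)=0$, and so $\ell_i=0$. If $v_i(s_\infty)\ne0$, change $p_i'$ so as to shorten $v_i(s_\infty)$ slightly. This makes $\kappa_i>0$ and preserves \eqref{Eq:Pair}.

Next we use a two-root device, as in the rank-one decompositions of \cite{SZ}. If $\kappa_i\ne0$, the polynomial $\theta^2+(\ell_i/\kappa_i)\theta-1$ has roots $a>0$ and $-1/a$. Let $\theta_i$ take these values with probabilities $1/(1+a^2)$ and $a^2/(1+a^2)$. If $\kappa_i=0$, let $\theta_i=\pm1$ with equal probability. In either case $\E\theta_i=0$, $\E\theta_i^2=1$, and at \emph{both} values of $\theta_i$,
\begin{equation}\label{Eq:Pointwise}
\sigma_i(s_0+\theta_is_\infty)=\sigma_i(s_0)+\sigma_i(s_\infty)\ge0 .
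\end{equation}

\emph{Step 4: The dither.} In case (ii), one of $\sigma_1,\sigma_2$ vanishes on the whole line $s_0+\theta s_\infty$ by Step~2. Let $i$ be the other index and put $s=s_0+\theta_is_\infty$. Then $u$ is constant and $\E e=e(s_0)=0$. By \eqref{Eq:Pointwise} and \eqref{Eq:Sector}, $s$ comes from a dither. Also $\E\sigma_0(s)=\sigma_0(s_0)+\sigma_0(s_\infty)>0$. Proposition~\ref{Prop:Dither} gives $\ginc\ge\gamma$.

In case (i), take $\theta_1,\theta_2$ independent and put
\[
s=s_0+\theta_1s_1+\theta_2s_2,
\]
where $s_1=\col(0,p_1',0,0)$ and $s_2=s_\infty-s_1$. The form $\sigma_1$ depends only on $(u,p_1)$, and $\sigma_2$ only on $(u,p_2,w)$. Hence $\sigma_i(s)=\sigma_i(s_0+\theta_is_\infty)\ge0$, and again $s$ comes from a dither. We have $\zeta(s_0)=0$ and $\E|w|^2=|w(s_0)|^2+|w'|^2$, so \eqref{Eq:Pair} yields
\[
\E|\zeta|^2=|\zeta(s_1)|^2+|\zeta(s_2)|^2\ge\tfrac12|\zeta(s_\infty)|^2>\tfrac12\gamma^2\E|w|^2 .
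\]
Proposition~\ref{Prop:Dither} gives $\ginc\ge\gamma/\sqrt2$. Letting $\gamma\uparrow\glmi$ completes the proof.
\end{IEEEproof}

The only loss occurs in the last display. The LMI allows the fluctuations of the two gradients to add in amplitude, while independent dithers add in power. Section~\ref{Sec:Sharp} shows that a controller can exploit this difference fully.

\subsection{Ordinary Gain}

The LMI does not distinguish between the two notions of gain, but their optimal values differ. For the ordinary gain we can use the optimality gap as a storage function, in the manner of the classical Lur'e--Popov argument \cite[Ch.~7]{Khalil}. The result extends the observation on known linear plants in \cite[Sec.~IV-A]{SP21} to uncertain convex costs.

\begin{theorem}[\bf Optimal Ordinary Gain]\label{Thm:Ord}
Under Assumption~\ref{Ass:Data},
\begin{equation}\label{Eq:Ord}
\gord=\max_{\mu_2I\preceq\Delta_2\preceq L_2I}\left|\begin{bmatrix}T_z^\T(Q_2+\Delta_2)G_w\\\rho\tilde N\end{bmatrix}\right| .
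\end{equation}
The cascade gains \eqref{Eq:Cascade} with $P_1=I$ achieve $\Gamma_{\rm ord}^2\le\gord^2+O(\eps^2)$.
\end{theorem}

\begin{IEEEproof}
Denote the right side of \eqref{Eq:Ord} by $\bar\gamma$. Take homogeneous quadratic costs with a maximizing $\Delta_2$, and let $w$ be a constant maximizing direction. For any controller, $u$ is continuous and $u(0)=0$. Hence $\|\zeta\|/\|w\|\to\bar\gamma$ as $t_{\rm f}\to0$, and $\gord\ge\bar\gamma$.

For the cascade gains, $u=T_u\eta_1+N^\dagger\beta$. Define
\begin{align*}
\Phi(\eta_1,\beta)&\define f_0(u)+g_0(G_uu),\\
V(\eta_1,\beta)&\define\Phi(\eta_1,\beta)-\min\nolimits_\xi\Phi(\xi,\beta).
\end{align*}
Then $V\ge0$, and $V(0,0)=0$ because $\nabla\varphi_i(0)=0$. Uniformly over the costs, $\Phi$ is $a$-strongly convex in $\eta_1$ and has an $\ell$-Lipschitz gradient, for some $a,\ell>0$. Let $\xi^\star(\beta)$ be the minimizer. The minimum value has gradient $\nabla_\beta\Phi(\xi^\star(\beta),\beta)$, so with $\kappa=\ell/a$,
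\[
|\nabla_\beta V|\le\ell\,|\eta_1-\xi^\star(\beta)|\le\kappa\,|\nabla_{\eta_1}\Phi| .
\]
By \eqref{Eq:Sector}, $e_1=\nabla_{\eta_1}\Phi+d$, where $d=T_z^\T(Q_2+\Delta_2(t))G_ww$ and $\mu_2I\preceq\Delta_2(t)\preceq L_2I$. Therefore
\begin{align*}
2\dot V&\le-2(e_1-d)^\T e_1+2\eps\kappa|e_1-d||e_2|\\
&=|d|^2-|e_1|^2-|e_1-d|^2+2\eps\kappa|e_1-d||e_2|\\
&\le|d|^2-|e_1|^2+\eps^2\kappa^2|e_2|^2 .
\end{align*}
Integrating and using \eqref{Eq:Filter}, we obtain
\[
\|\zeta\|^2\le\|d\|^2+(\rho^2+\eps^2\kappa^2)\|\tilde Nw\|^2 .
\]
At each time $|d|^2+\rho^2|\tilde Nw|^2\le\bar\gamma^2|w|^2$. Hence $\Gamma_{\rm ord}^2\le\bar\gamma^2+\eps^2\kappa^2|\tilde N|^2$.
\end{IEEEproof}

\section{Examples}

The first two examples have $m=3$, $n_{\rm c}=n_w=1$, $G_w=0$ and $\rho=1$. They depend on a large parameter $L$ and a small parameter $\eps\in(0,1)$, and the constants in $O(\eps)$ depend only on $L$. We use the following fact repeatedly. If $\dot x=-h(t)x+b(t)$ with $x(0)=0$ and $h\ge1$, then multiplying by $x$ and integrating gives
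\begin{equation}\label{Eq:Scalar}
\|x\|\le\|b\| .
\end{equation}

\subsection{Sharpness of the Factor $\sqrt2$}\label{Sec:Sharp}

In this example the performance output is essentially the difference of two uncertain gradients. A slow constraint loop keeps their increments of the same sign, which the LMI cannot detect.

Write $u=\col(\xi_1,\eps\xi_2,\eps\xi_3)$. Take $G_u=[0\ \ \eps^{-1}\ \ 0]$, $H_z=0$, $H_u=[0\ \ 0\ \ \eps^{-1}]$ and $H_w=-1$, so that $z=\xi_2$ and $e_2=\xi_3-w$. Let $\mu_i=0$, $L_i=L$, $Q_2=0$, and
\[
u^\T Q_1u=\sum_{i=1}^2(\xi_i-\xi_3)^2,\qquad T_u=\begin{bmatrix}1&\eps\\-\eps&\eps^2\\0&0\end{bmatrix}.
\]
Assumption~\ref{Ass:Data} holds. The partial derivatives of the total cost with respect to $\xi_1$ and $\xi_2$ are
\[
a_1=\xi_1-\xi_3+p_{1,1},\qquad a_2=\xi_2-\xi_3+\eps p_{1,2}+p_2,
\]
and $e_1=\col(a_1-a_2,\ \eps(a_1+a_2))$.

\begin{theorem}[\bf Sharpness]\label{Thm:Sharp}
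For every $L>1$ and all sufficiently small $\eps$, this problem satisfies
\[
\glmi\ge\sqrt{L-1},\qquad\ginc\le\sqrt{L/2}+3 .
\]
The second bound is achieved by a cascade gain. Hence the constant $\sqrt2$ in Theorem~\ref{Thm:Main} is the best possible, even for static linear stabilizers.
\end{theorem}

\begin{IEEEproof}
Define $s_0$ by $\xi=(\frac12,\frac12,1)$, $w=1$, $p_1=(\frac12,0,0)$ and $p_2=\frac12$. Then $s_0\in\cS_0$ and $\sigma_1(s_0)=\sigma_2(s_0)=b^2$, where $b\define\frac12\sqrt{L-1}$. Define $s_\infty\in\cS_\infty$ by $w=0$, $p_1=(b,0,0)$ and $p_2=-b$. Then $\sigma_1(s_\infty)=\sigma_2(s_\infty)=-b^2$ and $|\zeta(s_\infty)|=2b$. So $\cQ(s_0)+\cQ(s_\infty)=L-1-\gamma^2$ for all multipliers, and Lemma~\ref{Lem:Tests} gives the first bound.

The cascade gain with $P_1=\frac12\mathrm{diag}(1,\eps^{-2})$ gives $\dot\xi_i=-a_i$ for $i=1,2$, and $\dot\xi_3=-\eps e_2$. From now on each signal denotes the difference between two trajectories. By \eqref{Eq:Sector}, $p_i=\Delta_i(t)q_i$, and the resulting equations are linear, so we may normalize $\|w\|=1$. We have
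\[
a_i=(1+h_i)\xi_i-\xi_3+d_i,\qquad|d_i|\le\eps L|\xi|,
\]
where $h_1=(\Delta_1)_{11}$ and $h_2=\Delta_2$ take values in $[0,L]$. By \eqref{Eq:Filter}, $\|\xi_3\|\le1$, $\|e_2\|\le1$ and $\|\dot\xi_3\|\le\eps$. By \eqref{Eq:Scalar}, $\|\xi_i\|\le1+\eps L\|\xi\|$. For small $\eps$ it follows that $\|\xi\|\le2$ and $\|d_i\|=O(\eps)$.

Multiplying $\dot\xi_i=-a_i$ by $\xi_i$ and integrating gives
\[
\int h_i\xi_i^2\,dt\le\int\big(\xi_i(\xi_3-d_i)-\xi_i^2\big)\,dt\le\tfrac14\|\xi_3-d_i\|^2 ,
\]
and hence
\begin{equation}\label{Eq:Each}
\|h_i\xi_i\|^2\le L/4+O(\eps).
\end{equation}
Let $\dot k_i=-(1+h_i)k_i+1$ with $k_i(0)=0$, so that $k_i\in[0,1]$. The remainder $r_i\define\xi_i-k_i\xi_3$ satisfies
\[
\dot r_i=-(1+h_i)r_i-d_i-k_i\dot\xi_3 ,
\]
and \eqref{Eq:Scalar} gives $\|r_i\|=O(\eps)$. Consequently $\|\xi_1-\xi_2\|\le1+O(\eps)$, and
\[
\int h_1h_2\xi_1\xi_2\,dt=\int h_1h_2k_1k_2\xi_3^2\,dt+O(\eps).
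\]
The integral on the right is nonnegative. Together with \eqref{Eq:Each}, this yields $\|h_1\xi_1-h_2\xi_2\|^2\le L/2+O(\eps)$. Thus $\|a_1-a_2\|\le\sqrt{L/2}+1+O(\eps)$. The other two components of $\zeta$ have norms $O(\eps)$ and at most $1$. So $\|\zeta\|\le\sqrt{L/2}+2+O(\eps)$, which proves the second bound. The ratio of the two bounds tends to $\sqrt2$ as $L\to\infty$.
\end{IEEEproof}

\subsection{Three Uncertain Cost Terms}

If the cost is known to be a sum of several uncertain terms, the natural extension of \eqref{Eq:LMI} has one sector form $\sigma_i$ and one multiplier $\lambda_i$ for each term. The equivalence in Lemma~\ref{Lem:Tests} holds with the same proof. The rank reduction in Theorem~\ref{Thm:Main}, however, may now stop at $r_0=2$, which corresponds to complex curvatures. That real and complex uncertainty can differ for several blocks is familiar from robust stability \cite{RCDP}. Here the difference removes any constant-factor guarantee.

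Let $z=\col(u_1-u_3,u_1-u_2)$ and $e_2=u_3-w$, and let
\[
f_0(u)=\varphi_1(u_1)+\tfrac\eps2u_2^2,\qquad g_0(z)=\varphi_2(z_1)+\eps\varphi_3(z_2),
\]
with scalar functions $\varphi_1,\varphi_2\in\cF(1,L)$ and $\varphi_3\in\cF(0,1)$. The total cost is strongly convex on the feasible subspace. Put $(q_1,q_2,q_3)=(u_1,z_1,z_2)$ and $p_i=\nabla\varphi_i(q_i)$. Let $T_u$ have the columns $(\eps,0,0)$ and $(0,\eps^{-1},0)$. Then $e_1=\col(\eps a_1,a_2)$, where
\[
a_1=p_1+p_2+\eps p_3,\qquad a_2=u_2-p_3 .
\]

\begin{theorem}[\bf Unbounded Gap for Three Terms]\label{Thm:Three}
For every $L\ge4$ and all sufficiently small $\eps$, the three-multiplier LMI for this problem has value at least $\sqrt L/24$, while a cascade gain has incremental gain at most $4$ over the same class of costs.
\end{theorem}

\begin{IEEEproof}
Let $\omega=\sqrt L/2$, and define a complex vector $s$ by
\begin{gather*}
w=u_3=1,\quad u_1=\tfrac14(2-\mathrm i\omega),\quad u_2=p_3=\tfrac13u_1,\\
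p_1=(2-\tfrac\eps3+\mathrm i\omega)q_1,\qquad p_2=(2-\mathrm i\omega)q_2 .
\end{gather*}
Then $a_1=a_2=e_2=0$, so $\mathrm{Re}\,s$ and $\mathrm{Im}\,s$ lie in $\cS_0$. For $i=1,2$, the sum of $\sigma_i$ over these two vectors is
\[
|q_i|^2\big((x_i-1)(L-x_i)-\omega^2\big),\quad x_1=2-\tfrac\eps3,\quad x_2=2 .
\]
It is nonnegative because $(x_i-1)(L-x_i)\ge L/3$. Since $q_3=2u_1/3$, the sum of $\sigma_3$ is $|u_1|^2/9$. Let $s_\infty\in\cS_\infty$ have $p_3=|u_1|/3$ as its only nonzero entry. At $s_\infty$ we have $\sigma_1=\sigma_2=0$, $\sigma_3=-|u_1|^2/9$ and $|\zeta|\ge|u_1|/3$. The sum of $\cQ$ over the three vectors is thus at least $|u_1|^2/9-\gamma^2$. Feasibility requires $\gamma>|u_1|/3\ge\sqrt L/24$.

The cascade gain with $P_1=\mathrm{diag}(\eps^{-2},\eps)$ gives $\dot u_i=-a_i$ for $i=1,2$, and $\dot u_3=-\eps e_2$. Pass to differences of trajectories with $\|w\|=1$. Then $p_i=h_i(t)q_i$ with $h_1,h_2\in[1,L]$ and $h_3\in[0,1]$, and
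\begin{align*}
\dot u_1&=-(h_1+h_2)u_1+h_2u_3-\eps p_3,\\
\dot u_2&=-(1+h_3)u_2+h_3u_1 .
\end{align*}
By \eqref{Eq:Scalar}, $\|u_2\|\le\|u_1\|$, so $\|p_3\|\le2\|u_1\|$. Let $\dot k=-(h_1+h_2)k+h_2$ with $k(0)=0$, so that $k\in[0,1]$. The remainder $r_1\define u_1-ku_3$ satisfies
\[
\dot r_1=-(h_1+h_2)r_1-\eps p_3-k\dot u_3 .
\]
By \eqref{Eq:Scalar} and \eqref{Eq:Filter}, $\|r_1\|\le2\eps\|u_1\|+\eps$ and $\|u_1\|\le1+\|r_1\|$. Hence $\|u_1\|\le1+O(\eps)$. It follows that $\|\eps a_1\|=O(\eps)$ and $\|a_2\|\le3+O(\eps)$. With $\|e_2\|\le1$, we obtain $\|\zeta\|\le\sqrt{10}+O(\eps)$.
\end{IEEEproof}

\subsection{Input Costs and Frequency Control}

When only the input cost has curvature, all three optimal values are explicit.

\begin{corollary}[\bf Input Costs]\label{Cor:Input}
Let Assumption~\ref{Ass:Data} hold with $Q_1=0$, $Q_2=0$, $L_2=0$, $\mu_1>0$ and $0<n_{\rm c}<m$. Then $\gord=\rho|\tilde N|$, and
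\[
\ginc=\glmi=\max\Big\{\rho|\tilde N|,\ \frac{L_1-\mu_1}{2}\,|T_u|\,|N^\dagger\tilde N|\Big\}.
\]
\end{corollary}

\begin{IEEEproof}
By Theorems~\ref{Thm:Main} and~\ref{Thm:Ord}, it remains to compute $\glmi$. Since $\sigma_2=-|p_2|^2$ and $\lambda_2$ may be arbitrarily large, it is necessary and sufficient to check the tests of Lemma~\ref{Lem:Tests} with $p_2=0$. On $\cS_\infty$,
\[
\cQ=|T_u^\T p_1|^2-\lambda_1|p_1|^2+\rho^2|\tilde Nw|^2-\gamma^2|w|^2 ,
\]
which is negative definite exactly when $\lambda_1>|T_u|^2$ and $\gamma>\rho|\tilde N|$. On $\cS_0$ we have $u=u_N+u_T$ with $u_N=-N^\dagger\tilde Nw$. The variables $w$, $u_T\in\mathrm{null}(N)$ and $p_1\in\mathrm{range}(N^\T)$ are free, and
\[
\sigma_1=\delta_1^2|u_N|^2-|p_1-c_1u_N|^2-\mu_1L_1|u_T|^2 .
\]
So $\cQ=\lambda_1\sigma_1-\gamma^2|w|^2$ is negative definite exactly when $\lambda_1\delta_1^2|N^\dagger\tilde N|^2<\gamma^2$. Eliminating $\lambda_1$ gives the formula.
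\end{IEEEproof}

In the frequency control problem of \cite[Sec.~V-B]{SP22}, $N=[1\ \cdots\ 1]$ and $\tilde N=-1$. Suppose that the total generation cost is described only by its curvature bounds, as it is in the LMI, without using separability. Then for $m\ge2$,
\[
\gord=\rho,\qquad\ginc=\max\Big\{\rho,\ \frac{(L_1-\mu_1)|T_u|}{2\sqrt m}\Big\}.
\]
Stiff penalties for unit limits make $L_1$ large, and the LMI value then grows linearly in $L_1$. For the ordinary gain this growth is entirely due to the certificate. For the incremental gain over this class of costs, no admissible controller can avoid it.

\section{Conclusions}

For the worst-case incremental gain of the reduced dynamics, the LMI design of \cite{SP22} is within a sharp factor $\sqrt2$ of every admissible controller. Additional states, smooth nonlinearities and measurement of the disturbance can gain no more than this, and they gain nothing if only one cost has uncertain curvature. No constant factor holds for the LMI with three uncertain terms, or for the ordinary gain, whose optimal value is \eqref{Eq:Ord}. The incremental lower bound does not cover controllers that are nonsmooth or time-varying, have feedthrough, or are designed with knowledge of the costs. Those cases remain open, as does an exact formula for $\ginc$ with two uncertain costs.

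\end{document}
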